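# Regenerative Temporal Difference Learning Without Regeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best linear approximation to a value function becomes harder to learn as the discount factor $\beta$ approaches one. Known algorithms that retain the rate $n^{-1/2}$ in this limit need a recurrent state or information about the dynamics. We show that neither is needed. A single algorithm, which sees one trajectory and has no tuning parameters, obeys a central limit theorem whose variance is bounded over $0<\beta\le1$, the average-cost case included. Apart from polynomial mixing and moment bounds, it suffices that some multi-step transition density be positive and Hölder continuous near one unknown point. Lower bounds show that this is sharp in two ways. For $s$-Hölder densities in dimension $\ell$, the minimax asymptotic variance is of order $\min\{\ell/s,(1-\beta)^{-1}\}$. Under any modulus of continuity weaker than every Hölder modulus, no algorithm is $\sqrt n$-consistent for all models when $\beta=1$. The results also give $\sqrt n$-consistent estimators of the variance in the Markov chain central limit theorem and of average-cost policy gradients.

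## 1. Introduction

Devraj, Kontoyiannis and Meyn [6] single out two defects of temporal difference (TD) learning. Its variance grows without bound as the discount factor tends to one, and for average cost the optimal approximation can be learned only in special models. Their $\nabla$-LSTD algorithm overcomes both for a smooth model $X_{t+1}=a(X_t,N_{t+1})$. It requires the Jacobians of $a$ along the trajectory, and products of these Jacobians must decay. The authors regard this reliance on the model as the main limitation of their method.

This paper determines when the two defects can be removed using the trajectory alone, and at what cost.

### 1.1 Value functions

Let $X=\{X_t\}$ be a Markov chain on $\mathbb R^\ell$ with kernel $P$ and invariant law $\pi$. As in [6], the chain is taken to be stationary. For a cost function $c$, put $\eta=\pi(c)$, $\tilde c=c-\eta$, and
$$h_\beta=\sum_{t\ge0}\beta^tP^t\tilde c,\qquad 0<\beta\le1 .$$
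For $\beta<1$ the discounted value function is $h_\beta+\eta/(1-\beta)$, and the constant plays no part in policy improvement. The function $h_1$ is the relative value function, which solves Poisson's equation.

Given basis functions $\psi:\mathbb R^\ell\to\mathbb R^d$, write $\tilde\psi=\psi-\pi(\psi)$. The best approximation to $h_\beta$ in $L^2(\pi)$ of the form $\theta^{\mathsf T}\psi+\text{constant}$ has
$$\theta^*=M^{-1}b,\qquad M=\pi(\tilde\psi\tilde\psi^{\mathsf T}),\qquad b=\pi(\psi h_\beta).$$
The goal is to estimate $\theta^*$ from $X_0,\dots,X_n$, with $P$ unknown. We do not assume that $h_\beta$ lies in the span of the basis.

### 1.2 TD-learning and regeneration

For $\lambda<1$, TD($\lambda$) converges to a point that generally differs from $\theta^*$ [22]. Sakha, Kamalapurkar and Meyn [21] recently obtained covariance bounds uniform in $\beta$ for relative TD($\lambda$), but for finite chains and fixed $\lambda<1$. Duan and Wainwright [10] analyze the trade-off involved in lengthening the look-ahead.

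The same trade-off is familiar in simulation, since $b$ is an infinite sum of lagged covariances. Truncating the sum gives an error of order $\sqrt{\log n/n}$ under geometric mixing, and loses a power of $n$ under polynomial mixing [19]. Existing ways around this use additional structure:

- *A recurrent state.* The sum can then be stopped at a regeneration time [12, 15, 16]. See also [1] for finite chains.
- *Access to the model.* This may be a minorization condition with a computable density [17, 18], a coupling of two copies of the chain [8], the recursion itself [11], or its Jacobians [6].

The work closest to ours is that of Bertail and Clémençon [3], who simulate approximate regeneration times from an estimated transition density. They treat these times as exact, so their error bounds inherit the nonparametric error of the density estimate. The same is true of recent refinements [5].

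### 1.3 Approximate regeneration

We also mark transitions at random using an estimated density, following [3, 17]. The new step is to stop each sum at the $K$th subsequent mark rather than the first. If a mark is a regeneration up to relative error $\varepsilon$, the resulting bias is $O(\varepsilon^K)$. A very poor density estimate, with $\varepsilon$ any negative power of $n$, therefore makes the bias $o(n^{-1/2})$ for a *fixed* $K$. Since $K$ does not grow with $n$, the asymptotic variance is finite.

### 1.4 Summary of contributions

(i) One tuning-free algorithm satisfies $\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\Sigma_\beta)$, with $\sup_{0<\beta\le1}\operatorname{tr}\Sigma_\beta<\infty$, for every chain that satisfies Assumptions A1 and A2 below (Theorems 3.1 and 3.3). It needs no recurrent state, derivatives or contraction.

(ii) Over $s$-Hölder transition densities on $[0,1]^\ell$, the minimax asymptotic variance is $\min\{\ell/s,(1-\beta)^{-1}\}$ up to absolute constants. Our algorithm attains it when given $s$ (Theorem 4.1).

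(iii) Hölder continuity cannot be replaced by a modulus weaker than all Hölder moduli, even in dimension one (Theorem 4.2).

(iv) On the hard instances for $s=1$, $\nabla$-LSTD has variance bounded independently of $\ell$. Jacobians are thus unnecessary for the rate, but they can save a factor of the dimension (Proposition 4.4).

Section 2 gives the assumptions and a representation of $b$. The algorithm is in Section 3, the lower bounds in Section 4, and applications in Section 5.

## 2. Representations and Approximations

### 2.1 Markovian model

Let $\rho(t)=\int\|P^t(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)$ be the absolute regularity coefficient of the chain, and let $\Gamma_m$ be the law of $(X_0,X_m)$.

**Assumption A1.** The matrix $M$ is invertible, $\rho(t)=O(t^{-\gamma})$, and $c,\psi\in L^k(\pi)$, for some $\gamma,k>0$ with $3/\gamma+4/k<1$.

For the $v$-uniformly ergodic chains of [6], any $k>4$ suffices. For bounded functions, any $\gamma>3$ suffices.

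**Assumption A2.** There are an integer $m\ge1$ and open sets $O_1,O_2$ with $\Gamma_m(O_1\times O_2)>0$ such that
$$\Gamma_m(dx,dy)=e^{f(x,y)}\alpha_0(dx)\mu_0(dy)\quad\text{on }O_1\times O_2,$$
where $\alpha_0,\mu_0$ are finite measures and $f$ is Hölder continuous with some positive exponent.

Exact regeneration corresponds to $f=0$. The assumption holds whenever $P^m$ has a positive Hölder density near a single pair $(x,y)$ with $x\in\operatorname{supp}\pi$.

We use A2 in the following form. A *patch* is a tuple $(m,C,D,s,L)$, where $C,D$ are half-open cubes, $0<s\le1$ and $L\ge1$. Write $\Gamma=\Gamma_m$, and define $\alpha(A)=\Gamma(A\times D)$ for $A\subset C$ and $\mu(B)=\Gamma(C\times B)$ for $B\subset D$. The *level-$i$ cells* of a cube are its $2^{i\ell}$ congruent half-open subcubes.

The patch is *valid* if $\Gamma(C\times D)\ge1/L$ and $\Gamma$ has a density $\phi$ on $C\times D$ with respect to $\alpha\otimes\mu$ that satisfies
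$$\operatorname*{ess\,sup}_{A\times B}\phi\le e^{L2^{-is}}\operatorname*{ess\,inf}_{A\times B}\phi\tag{1}$$
for all $i\ge0$ and all level-$i$ cells $A,B$ of positive mass. The average of $\phi$ is $1/\Gamma(C\times D)$, so the case $i=0$ gives $e^{-L}\le\phi\le Le^L$.

**Lemma 2.1.** *Under A2 there is a valid patch in which $C,D$ are dyadic cubes and $L,1/s$ are integers.*

*Proof.* Choose dyadic cubes with closures in $O_1,O_2$ and $\Gamma(C\times D)>0$. Then
$$\log\phi(x,y)=f(x,y)-\log\int_De^{f(x,\cdot)}d\mu_0-\log\int_Ce^{f(\cdot,y)}d\alpha_0 ,$$
which is Hölder continuous. Take $L$ and $1/s$ large. ∎

### 2.2 Representation for the optimal parameter

Fix integers $m,K\ge1$ and a *marking function* $r:\mathbb R^{2\ell}\to[0,1]$. Let $\{U_t\}$ be i.i.d. uniform on $[0,1]$ and independent of $X$. Time $t$ is *marked* if $U_t<r(X_{t-m},X_t)$, which has probability $q=\Gamma(r)$.

Let $t+\tau_t$ be the $K$th marked time among $t+m,t+2m,\dots$, and put
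$$G_t=\sum_{u=0}^{\tau_t-1}\beta^uc(X_{t+u}),\qquad H_t=\sum_{u=0}^{\tau_t-1}\beta^u,\qquad W_t=\beta^{\tau_t}.$$
Let $Y_t^r$ be the vector that lists $G_t,H_t,W_t$, their products with $\psi(X_t)$, and the values of $\psi$, $\psi\psi^{\mathsf T}$ and $c$ at $X_t$.

By A1 we may fix exponents $k_1,k_2$ with
$$\frac1\gamma+\frac2k<\frac1{k_2}<\frac1{k_1}<\frac12-\frac1{2\gamma}.\tag{2}$$
In Sections 2 and 3, constants implied by $\lesssim$ do not depend on $n$ or $\beta$. They depend on $r$ only through a positive lower bound on $q$. The next lemma is proved in Appendix A.

**Lemma 2.2.** *Under A1:*

*(i) $\|h_\beta\|_{L^2(\pi)}\lesssim1$, $\ \mathsf P(\tau_0>t)\lesssim t^{-\gamma}$, and $\|Y^r_0\|_{k_2}\lesssim1$.*

*(ii) Let $Z_0\in L^{k_1}$ be determined by $(X_u,U_u)_{0\le u\le\tau}$, where $\tau$ is a stopping time with $\mathsf P(\tau>t)\lesssim t^{-\gamma}$. Its time shifts $Z_t$ satisfy the summable bound*
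$$|\operatorname{Cov}(Z_0,Z_j)|\lesssim\|Z_0\|_{k_1}^2(1+j)^{-\gamma(1-2/k_1)},$$
*and they obey the central limit theorem.*

Call $r$ *$\varepsilon$-regenerative* if
$$r(x,y)\Gamma(dx,dy)=e^{g(x,y)}\sigma(dx)\nu(dy),\qquad |g|\le\varepsilon,\tag{3}$$
for a nonzero finite measure $\sigma$ and a probability measure $\nu$. The algorithm rests on the following result.

**Proposition 2.3.** *Suppose that A1 holds and that $r$ is $\varepsilon$-regenerative with $\varepsilon\le1$. Define*
$$\psi^\circ=\frac{\mathsf E[\psi(X_0)W_0]}{\mathsf E[W_0]},\qquad b_r=\mathsf E\big[(\psi(X_0)-\psi^\circ)(G_0-\eta H_0)\big].$$
*Then $|b_r-b|\lesssim\varepsilon^K$ for all $0<\beta\le1$.*

*Proof.* Write $h=h_\beta$. Identities and oscillations are understood $\pi$-a.e. Let $\tau'$ be the first marked time among $m,2m,\dots$, and define the kernel $R$ by $Rf(x)=\mathsf E_x[\beta^{\tau'}f(X_{\tau'})]$.

The process $\sum_{u<j}\beta^u\tilde c(X_u)+\beta^jh(X_j)$ is a martingale. Stopped at $\tau_0$, it is dominated by $\sum_{u\le\tau_0}(|\tilde c|+|h|)(X_u)$, which is integrable by Cauchy–Schwarz and Lemma 2.2. Optional stopping and the strong Markov property give
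$$h(x)=\mathsf E_x[G_0-\eta H_0]+\varrho_K(x)\,\mathsf E_x[W_0],\qquad\text{where }\varrho_j=\frac{R^jh}{R^j1}.\tag{4}$$

We show that $\varrho_K$ is almost constant. Taking marginals in (3) gives $\sigma\ll\pi$ and $\nu\le e^{2\varepsilon}\pi/q$. Summing over the number of unmarked $m$-step transitions that precede the first mark gives
$$R(x,dy)=w(x)e^{g'(x,y)}\nu(dy),\qquad w>0,\quad|g'|\le\varepsilon .$$
Hence $|\varrho_1-\nu(h)|\le(e^{2\varepsilon}-1)\nu(|h|)\lesssim\varepsilon$.

Next, $\varrho_{j+1}(x)$ is the mean of $\varrho_j$ under the probability measure proportional to $e^{g'(x,\cdot)}(R^j1)\,\nu$. For every $x$, this measure dominates $e^{-2\varepsilon}$ times the probability measure proportional to $(R^j1)\,\nu$. Therefore $\operatorname{osc}\varrho_{j+1}\le2\varepsilon\operatorname{osc}\varrho_j$, and so $\operatorname{osc}\varrho_K\lesssim\varepsilon^K$.

Since $\pi(h)=0$, we have $b=\pi((\psi-\psi^\circ)h)$. By (4),
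$$b-b_r=\mathsf E[(\psi(X_0)-\psi^\circ)W_0\,\varrho_K(X_0)].$$
The definition of $\psi^\circ$ allows us to subtract any constant from $\varrho_K$. Finally, $\mathsf E[|\psi(X_0)-\psi^\circ|W_0]\le2\pi(|\psi|)$. ∎

## 3. LSTD-Learning with Estimated Regenerations

### 3.1 The algorithm

We first suppose that a valid patch is given. Section 3.3 removes this requirement.

**Algorithm 1.** Set $n_0=\lfloor\sqrt n\rfloor$ and $K=\lceil13\ell/s\rceil$. Let $i$ be the largest integer with $N:=2^{i\ell}\le n^{1/25}$.

1. Let $\hat\Gamma$ be the empirical law of the pairs $(X_t,X_{t+m})$, $0\le t<n_0$. Define $\hat\alpha,\hat\mu$ from it as in Section 2.1.
2. Keep the level-$i$ cells with $\hat\alpha(A)\ge N^{-2}$ and those with $\hat\mu(B)\ge N^{-2}$. On each product of kept cells, put $\hat\phi=\hat\Gamma(A\times B)/(\hat\alpha(A)\hat\mu(B))$.
3. Put $r_n=(\min\hat\phi)/\hat\phi$ on these products and $r_n=0$ elsewhere. If this is undefined, put $r_n\equiv1$.
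4. Mark the trajectory using $r_n$. Compute $G_t,H_t,W_t$ for $2n_0\le t\le n-n_0$, with $\tau_t$ capped at $n_0$.
5. Let bars denote averages over these $t$, and let $\hat M_n$ be the sample covariance of $\psi(X_t)$. Output $\hat\theta_n=\hat M_n^{-1}\hat b_n$, using the pseudo-inverse if necessary, where
$$\hat b_n=\overline{(\psi-\hat\psi^\circ)(G-\bar c\,H)},\qquad\hat\psi^\circ=\overline{\psi W}\,/\,\overline W .$$

**Theorem 3.1.** *Suppose that A1 holds and the patch is valid. For each $0<\beta\le1$, the pair $\sqrt n(\hat b_n-b,\hat M_n-M)$ has a centered Gaussian limit, and*
$$\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\Sigma_\beta),\qquad\sup_{0<\beta\le1}\operatorname{tr}\Sigma_\beta<\infty .$$
*Moreover, for each $z>0$ and uniformly over $\beta\in[\frac12,1]$,*
$$\mathsf E\min\{n|\hat\theta_n-\theta^*|^2,z\}\le\operatorname{tr}\Sigma_\beta+o(1).\tag{5}$$

### 3.2 Derivation and analysis

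Let $\phi_*=\operatorname{ess\,inf}\phi$, and put $r_\infty=\phi_*/\phi$ on $C\times D$ and $r_\infty=0$ elsewhere. This marking function is $0$-regenerative.

**Lemma 3.2.** *On an event whose probability tends to one, $r_n$ is $\varepsilon_n$-regenerative with $\varepsilon_n\lesssim n^{-s/(25\ell)}$, and $\Gamma(|r_n-r_\infty|)$ is bounded by a deterministic sequence tending to zero.*

*Proof.* Since $\rho$ is summable, $\operatorname{Var}\hat\Gamma(E)\lesssim1/n_0$ uniformly over sets $E$. By Chebyshev's inequality, all the empirical masses in step 2 are within $N^{-5}$ of their means, except with probability $O(N^{12}/n_0)\to0$. Work on this event.

Kept cells have $\alpha(A),\mu(B)\ge N^{-2}/2$, and hence $\Gamma(A\times B)\ge e^{-L}N^{-4}/4$. All three masses are thus estimated with relative error $O(1/N)$. The ratio $\Gamma(A\times B)/(\alpha(A)\mu(B))$ is the average of $\phi$ over $A\times B$. So (1) gives, on the kept region,
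$$|\log(\hat\phi/\phi)|\le\varepsilon_n:=L2^{-is}+O(1/N)\lesssim n^{-s/(25\ell)}.$$
The kept region is a product set, and on it $r_n\Gamma=(\min\hat\phi)(\phi/\hat\phi)\,\alpha\otimes\mu$. This is (3).

The discarded region has $\Gamma$-mass at most $4/N$. For each $\delta>0$, the set $\{\phi<\phi_*+\delta\}$ has positive mass, so it eventually meets the kept region in positive mass. Then $e^{-\varepsilon_n}\phi_*\le\min\hat\phi\le e^{\varepsilon_n}(\phi_*+\delta)$. Letting $\delta\to0$ proves the last claim. ∎

*Proof of Theorem 3.1.* The joint law of the data used in steps 1 and 4 is within $\rho(n_0-m)\to0$ of a product law in total variation. We may therefore treat $r_n$ as a deterministic sequence with the properties in Lemma 3.2. In particular, $\Gamma(r_n)$ is bounded away from zero. The cap in step 4 is active with probability $O(nn_0^{-\gamma})\to0$, so we ignore it.

*Bias.* Proposition 2.3 gives $|b_{r_n}-b|\lesssim n^{-13/25}=o(n^{-1/2})$.

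*Fluctuations.* Construct the marks for $r_n$ and $r_\infty$ from the same $U_t$. For every $j$, the two versions of $\tau_0$ differ with probability at most $j\,\Gamma(|r_n-r_\infty|)+O(j^{-\gamma})$. This probability therefore tends to zero. The $L^{k_2}$ bound and Hölder's inequality give $\|Y_0^{r_n}-Y_0^{r_\infty}\|_{k_1}\to0$. Apply Lemma 2.2(ii) to this difference, with the larger of the two stopping times:
$$\overline{Y^{r_n}}-\mathsf EY_0^{r_n}=\overline{Y^{r_\infty}}-\mathsf EY_0^{r_\infty}+o_P(n^{-1/2}).$$

There is a rational map $\Phi$, whose only denominator is the coordinate $W$, such that $(\hat b_n,\hat M_n)=\Phi(\overline{Y^{r_n}})$ and $(b_r,M)=\Phi(\mathsf EY_0^r)$. Jensen's inequality gives $\mathsf EW_0\ge\beta^{\mathsf E\tau_0}$, which is bounded below uniformly in $n$. The delta method and Lemma 2.2(ii) now give the Gaussian limits.

Explicitly, $\hat\theta_n-\theta^*=\overline F+o_P(n^{-1/2})$, where
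$$MF_t=(\psi(X_t)-\psi^\circ)\big(G_t-\eta H_t+\nu(h_\beta)W_t\big)-\mathsf E[(\psi(X_0)-\psi^\circ)H_0]\,\tilde c(X_t)-(\tilde\psi\tilde\psi^{\mathsf T})(X_t)\,\theta^*.\tag{6}$$
All quantities here refer to $r_\infty$. We have used $\mathsf E[G_0-\eta H_0]=-\nu(h_\beta)\mathsf EW_0$, which follows by integrating (4), since $\varrho_K\equiv\nu(h_\beta)$ when $\varepsilon=0$.

*Uniformity in $\beta$.* We have $|\nu(h_\beta)|\le\pi(|h_\beta|)/q\lesssim1$ and $|\theta^*|\lesssim1$. For $r_\infty$ the kernel $R$ has rank one, so $\psi^\circ=\pi(\psi R1)/\pi(R1)$. Since $R1\le\beta^m$ and $\pi(R1)\ge q\beta^m$, it follows that $|\psi^\circ|\le\pi(|\psi|)/q$. Thus $\|F_0\|_{k_1}\lesssim1$, and Lemma 2.2(ii) gives $\operatorname{tr}\Sigma_\beta\lesssim1$.

For $\beta\in[\frac12,1]$, the lower bound on $\mathsf EW_0$ is uniform. So are all the remainders above and the tails of the covariance series of $F$. This proves (5). ∎

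### 3.3 Extension to an unknown patch

Validity can be refuted from data. A patch is valid if and only if $\Gamma(C\times D)\ge1/L$ and
$$\Gamma(A\times B)\,\alpha(A')\mu(B')\le e^{L2^{-is}}\,\Gamma(A'\times B')\,\alpha(A)\mu(B)\tag{7}$$
whenever $A\times B$ and $A'\times B'$ are products of level-$j$ cells inside one product of level-$i$ cells, $j\ge i\ge0$.

Necessity follows by averaging (1). For sufficiency, the level-$j$ ratios $\Gamma(A\times B)/(\alpha(A)\mu(B))$ form a martingale under $\alpha\otimes\mu$. It is bounded, by (7) with $i=0$. Its limit is a density for $\Gamma$ and satisfies (1).

**Algorithm 2.** Fix an enumeration of the countably many patches of the form in Lemma 2.1. For each, fix an enumeration of the inequalities just listed. A patch *passes* if its first $\lfloor\log n\rfloor$ inequalities hold for $\hat\Gamma$ up to an additive error $n^{-1/8}$. Run Algorithm 1 with the first passing patch among the first $\lfloor\log n\rfloor$. If none passes, output zero.

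**Theorem 3.3.** *Under A1 and A2, the conclusions of Theorem 3.1 hold for Algorithm 2.*

*Proof.* By Lemma 2.1 there is a first valid patch. Each of its inequalities involves at most six masses and is Lipschitz in them, with a constant depending only on $L$. By Chebyshev's inequality, it fails to pass with probability $O(n^{-1/4}\log n)$.

Each of the finitely many earlier patches violates some fixed inequality by a fixed margin, so it passes with probability tending to zero. Hence, with probability tending to one, Algorithm 2 coincides with Algorithm 1 run on the first valid patch. This event does not depend on $\beta$. ∎

## 4. Optimality

### 4.1 Minimax variance and the role of Hölder continuity

In this section the state space is $[0,1]^\ell$ and
$$\psi(x)=c(x)=\sqrt2\cos(2\pi x_1).$$
An estimator is any measurable, possibly randomized, function of $X_0,\dots,X_n$. Distances are taken in the maximum norm.

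Let $\mathcal P(\ell,s)$ be the set of transition densities with $\frac12\le p\le\frac32$ whose $s$-Hölder seminorm on $[0,1]^{2\ell}$ is at most one. Define
$$\mathcal R_n(z)=\inf_{\hat\theta}\sup_{p\in\mathcal P(\ell,s)}\mathsf E_p\min\{n(\hat\theta-\theta^*(p))^2,z\}.$$

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ such that, for all $\ell\ge1$, $0<s\le1$ and $\frac12\le\beta\le1$,*
$$c_1\Lambda\le\sup_z\liminf_{n}\mathcal R_n(z)\le\sup_z\limsup_{n}\mathcal R_n(z)\le c_2\Lambda,\qquad\Lambda=\min\Big\{\frac\ell s,\frac1{1-\beta}\Big\}.$$
*The upper bound is attained by Algorithm 1 with $m=1$ and $C=D=[0,1)^\ell$.*

**Theorem 4.2.** *Let $\beta=1$ and $\ell\ge1$. Let $\omega$ be a positive nondecreasing modulus of continuity with $\omega(\delta)/\delta^s\to\infty$ as $\delta\to0$, for every $s>0$. For every sequence of estimators there is a transition density $\frac12\le p\le\frac32$, with modulus $\omega$, under which $\sqrt n(\hat\theta_n-\theta^*(p))$ is not tight.*

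The density in Theorem 4.2 does not depend on $n$. Its chain is uniformly ergodic and satisfies A1. It would satisfy A2 if "Hölder continuous" were weakened to "continuous".

### 4.2 Derivation and analysis

Both lower bounds come from one construction. Fine-scale features of the state carry a signal for up to $J$ steps and then release it. The trajectory almost never visits the same fine cell twice, so it cannot reveal how the signal is stored. Each of the $J$ lags then acts as a separate unknown.

Mixtures of randomly signed bumps are a standard tool for lower bounds on functionals [4, 20]. Here they are linked through time.

**Lemma 4.3.** *Let $p_0$ be a polynomial transition density with $\frac12<p_0<\frac32$. Suppose that either*

*(a) $p_0\equiv1$, $\beta\in[\frac12,1]$ and $J\ge1$; or*

*(b) $\beta=1$ and the integer $J$ is sufficiently large.*

*There are a number $\delta_J>0$ and finite families $\mathcal Q_n$ of smooth transition densities with the following properties.*

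*(i) $\max_{p\in\mathcal Q_n}\|p-p_0\|_{C^s}\to0$ for each $s\le1$ with $6sJ<\ell$. If $J=1$, this holds for every $s\le1$.*

*(ii) For all large $n$, every estimator satisfies $\max_{p\in\mathcal Q_n}\mathsf P_p(\sqrt n|\hat\theta-\theta^*(p)|\ge\delta_J)\ge\frac13$.*

*(iii) In case (a), $\delta_J^2=\frac1{144}\sum_{j=1}^J\beta^{2j}$. In case (b), $\delta_J\to\infty$ as $J\to\infty$.*

The proof is in Appendix C.

*Proof of Theorem 4.1.* Apply case (a) with $J=\max\{1,\lfloor\ell/(7s)\rfloor\}$. For large $n$ we have $\mathcal Q_n\subset\mathcal P(\ell,s)$, so $\mathcal R_n(z)\ge\delta_J^2/3$ when $z\ge\delta_J^2$. Since $\beta^{2j}\ge\frac1{16}$ for $j\le(1-\beta)^{-1}$, the lower bound follows. The upper bound is proved in Appendix B. ∎

*Proof of Theorem 4.2.* Write $[p]_\omega=\sup_{w\ne w'}|p(w)-p(w')|/\omega(|w-w'|)$. For each $s>0$, this is at most a constant times the $s$-Hölder seminorm.

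Let $\mathcal P$ be the uniform closure of the polynomial transition densities with $\frac12<p<\frac32$ and $[p]_\omega<1$. It is a complete metric space, and its members have modulus $\omega$. It contains every smooth transition density that satisfies these strict inequalities. To see this, approximate the density in $C^1$ by a polynomial $p'$ and subtract $\int p'(x,y)\,dy-1$.

Suppose that the errors are tight for every $p\in\mathcal P$. Then $\mathcal P$ is the union, over positive integers $z$, of
$$\mathcal F_z=\Big\{p\in\mathcal P:\ \mathsf P_p\big(\sqrt n|\hat\theta_n-\theta^*(p)|>z\big)\le\tfrac14\ \text{ for all }n\Big\}.$$
For fixed $n$, the law of the trajectory is continuous in $p$ in total variation. The parameter $\theta^*(p)$ is also continuous, because $\rho(t)\le2^{-t}$ throughout $\mathcal P$. Hence each $\mathcal F_z$ is closed.

By Baire's theorem, some $\mathcal F_z$ contains a ball, and we may center it at one of the defining polynomials $p_0$. Apply case (b) with $\delta_J>z$. By (i) with $s$ small, $\mathcal Q_n$ lies in this ball for large $n$. This contradicts (ii). ∎

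### 4.3 Comparison with $\nabla$-LSTD

Let $\mathcal A_t$ be the Jacobian of $x\mapsto a(x,N_t)$ at $X_{t-1}$. For one basis function, the $\nabla$-LSTD estimate of [6] is
$$\hat\theta_n^\nabla=\frac{\sum_{t\le n}\zeta_t\cdot\nabla c(X_t)}{\sum_{t\le n}|\nabla\psi(X_t)|^2},\qquad\zeta_t=\beta\mathcal A_t\zeta_{t-1}+\nabla\psi(X_t),\quad\zeta_0=0 .$$
Its target is $\pi(\nabla\psi\cdot\nabla h_\beta)/\pi(|\nabla\psi|^2)$.

**Proposition 4.4.** *Take the families $\mathcal Q_n$ used for Theorem 4.1 with $s=1$. For large $n$, each member has a representation $X_{t+1}=a(X_t,N_{t+1})$ that is smooth in $x$, with $\|\mathcal A_t\|\le\frac12$. The target of $\nabla$-LSTD equals $\theta^*$, and*
$$\sup_z\limsup_n\max_{p\in\mathcal Q_n}\mathsf E_p\min\{n(\hat\theta^\nabla_n-\theta^*)^2,z\}$$
*is bounded by an absolute constant.*

*Proof.* The densities constructed in Appendix C for $p_0\equiv1$ are doubly stochastic, and they are smooth and periodic in $x$. So $\pi$ is uniform and $h_\beta$ is smooth and periodic. Since $\psi$ is an eigenfunction of the periodic Laplacian, integration by parts shows that the two targets agree.

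Let $N_t$ be uniform on the cube. Let $a(x,\cdot)$ be the inverse of the map whose $j$th coordinate is the conditional distribution function of $y_j$ given $y_1,\dots,y_{j-1}$ under $p(x,\cdot)$. As $p\to1$ in $C^1$, this map tends in $C^1$ to $(x,y)\mapsto y$. The implicit function theorem gives $\|\nabla_xa\|\to0$ uniformly.

Expand $\zeta_t\cdot\nabla c(X_t)$ as a sum over lags $j$. The $j$th term is $O(2^{-j})$ and has mean $\beta^j\pi(\nabla\psi\cdot\nabla P^jc)$. It is a function of $X_{t-j},\dots,X_t$, because $(X_{t-1},X_t)$ determines $N_t$. Since $\rho(t)\le2^{-t}$, its time average has standard deviation $O(2^{-j}\sqrt{(j+1)/n})$.

Summing over $j$, the averaged numerator has mean square error $O(1/n)$, with an absolute constant. The same holds for the averaged denominator, whose mean is a positive absolute constant. ∎

## 5. Examples and Applications

### 5.1 Models that satisfy A2

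*Smooth densities.* The gradient bound assumed in [6] is verified in [7] for chains with a $C^1$ multi-step transition density. Any such chain satisfies A2: choose $x\in\operatorname{supp}\pi$ and a point $y$ at which the density is positive.

*Additive noise.* Let $X_{t+1}=a(X_t)+N_{t+1}$. It suffices that $a$ be Hölder near one point of $\operatorname{supp}\pi$ and that the noise have a positive Hölder density on some open set. The map $a$ may be expanding, and it may be discontinuous elsewhere. This covers the linear model and the speed-scaling model with exponential arrivals in [6].

*Lattice models.* Let $O_1$ isolate one state of positive probability, and take $f=0$.

*Metropolis–Hastings chains.* If the target and proposal densities are positive and locally Hölder, take $O_1$ and $O_2$ to be small disjoint balls.

### 5.2 The variance in the central limit theorem

The asymptotic variance of the ergodic averages of $c$ is $\sigma_c^2=2\pi(\tilde ch_1)-\pi(\tilde c^2)$. It equals $2b-M$ when $\psi=c$ and $\beta=1$, so Theorem 3.3 gives the following.

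**Corollary 5.1.** *Under A1 and A2 with $\psi=c$, the error $\sqrt n(2\hat b_n-\hat M_n-\sigma_c^2)$ of Algorithm 2 with $\beta=1$ has a centered Gaussian limit.*

The rate of the regenerative method [12] is thus available without identifying a minorization condition.

### 5.3 Policy gradients

Let $X$ be the state–action chain under a parametrized randomized policy, and let $\psi$ be the score of the policy. Under the conditions of the policy gradient theorem [15], the gradient of the average cost is $b=\pi(\psi h_1)$.

Without a recurrent state, the standard estimator introduces an artificial discount factor and trades bias against variance [2]. Under A1 and A2, $\hat b_n$ estimates the exact gradient at the rate $n^{-1/2}$, with no asymptotic bias.

## 6. Conclusions

One region of Hölder regularity can take the place of a recurrent state, and the learner need not know where it is. In the Hölder classes of Section 4, dimension affects the optimal asymptotic variance linearly and does not affect the rate.

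These conclusions are asymptotic. The exponents in Algorithm 1 were chosen for short proofs, and the sample size at which the limits become accurate may be very large. Finite-sample bounds and practical choices of the marking function remain open. Also, A2 neither implies nor follows from the differentiability assumptions of [6], so the two methods have different domains.

## Appendix A. Proof of Lemma 2.2

Adjoining the independent variables $U_t$ does not increase the mixing coefficients. We use two standard facts.

- *Davydov's inequality* [9]. If $V,V'$ depend on times $\le0$ and $\ge t$ respectively, and $1/k'+1/k''<1$, then $|\operatorname{Cov}(V,V')|\lesssim\rho(t)^{1-1/k'-1/k''}\|V\|_{k'}\|V'\|_{k''}$.
- *Ibragimov's theorem* [14]. A bounded stationary sequence with summable strong mixing coefficients obeys the central limit theorem, possibly with zero variance.

(i) By duality, $\|P^t\tilde c\|_2\lesssim\rho(t)^{1/2-1/k}$. This is summable under A1, which bounds $h_\beta$.

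For the tail of $\tau_0$, let $B=\lceil\gamma\rceil$. Among the multiples of $m$ in $(0,t]$, choose $B$ blocks of $\lfloor t/(2Bm)\rfloor$ consecutive terms, separated by gaps of the same length. For large $t$, the number of marks in a block has mean $\gtrsim t$ and variance $\lesssim t$. It is therefore less than $K$ with probability $O(1/t)$. If $\tau_0>t$, this happens in every block. Hence
$$\mathsf P(\tau_0>t)\lesssim t^{-B}+B\rho(\lfloor t/(4B)\rfloor)\lesssim t^{-\gamma}.$$

By Hölder's inequality and (2),
$$\|\psi(X_0)G_0\|_{k_2}\le\sum_{u\ge0}\|\psi\|_k\|c\|_k\,\mathsf P(\tau_0>u)^{1/k_2-2/k}\lesssim1 .$$
The other entries of $Y_0^r$ are bounded in the same way.

(ii) Write $Z_0=Z_0\mathbf 1\{\tau\le j/2\}+Z_0\mathbf 1\{\tau>j/2\}$. Bound the covariance of the first term with $Z_j$ by Davydov's inequality, and that of the second by Hölder's inequality. This gives the stated bound, which is summable by (2).

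Ibragimov's theorem applies to the shifts of $Z_0\mathbf 1\{\tau\le j,\,|Z_0|\le j\}$. The remainder tends to zero in $L^{k_1}$ as $j\to\infty$. By the covariance bound, its centered and normalized sums tend to zero in $L^2$, uniformly in $n$. The central limit theorem follows. ∎

## Appendix B. Variance Bound in Theorem 4.1

For $p\in\mathcal P(\ell,s)$ we have $\rho(t)\le2^{-t}$. The invariant density $\pi(y)$ lies in $[\frac12,\frac32]$ and has $s$-Hölder seminorm at most one. So the patch is valid with $L=4$ and $\phi(x,y)=p(x,y)/\pi(y)\ge\frac13$.

For large $n$, no cell is discarded on the event in Lemma 3.2. All the estimates behind (5) are therefore uniform over the class. It remains to prove $\Sigma_\beta\lesssim\Lambda$, where implied constants are now absolute. Note that $M\ge\frac12$ and $|h_\beta|\lesssim1$.

Here $r_\infty(x,y)p(x,y)=q\pi(y)$ with $q\ge\frac13$. The marks are thus i.i.d. Bernoulli($q$), and the marks after time $t$ are independent of the past up to $t$. A marked transition is a fresh draw from $\pi$. An unmarked one has kernel $(P-q\pi)/(1-q)$, which preserves $\pi$. Hence, for $t<t'$,
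$$\mathsf E[\tilde\psi(X_t)\tilde\psi(X_{t'})\mid\text{all marks}]=0\quad\text{if }(t,t']\text{ contains a mark}.\tag{8}$$
Also, (6) reduces to $MF_t=\tilde\psi(X_t)(G_t-\eta H_t)-\theta^*\tilde\psi(X_t)^2$.

With $\Delta_v=h_\beta(X_v)-Ph_\beta(X_{v-1})$, telescoping gives
$$G_t-\eta H_t=h_\beta(X_t)-W_th_\beta(X_{t+\tau_t})+\sum_{u=1}^{\tau_t}\beta^u\Delta_{t+u}.$$
This splits $MF_t$ into three parts, whose asymptotic variances we bound separately.

The first part is a bounded function of $X_t$, and contributes $O(1)$.

The second is $-\tilde\psi(X_t)W_th_\beta(X_{t+\tau_t})=O(\beta^K)$. Its lag-$j$ covariance is $O\big(\beta^{2K}[\mathsf P(\tau_0>j/2)+2^{-j/2}]\big)$. Since $\mathsf E\tau_0\le3K$, it contributes $O(K\beta^{2K})\lesssim\Lambda$.

The sum of the third part over $1\le t\le n$ is $\sum_v\Delta_v\zeta_v$, where
$$\zeta_v=\sum_{t=1}^n\beta^{v-t}\tilde\psi(X_t)\mathbf 1\{0<v-t\le\tau_t\}$$
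is predictable. By martingale orthogonality and (8), its second moment is at most a constant times
$$\sum_v\mathsf E\zeta_v^2\lesssim\sum_{1\le t\le t'\le n}(1-q)^{t'-t}\,\mathsf E\sum_{u=1}^{\tau_{t'}}\beta^{2u}\lesssim n\min\{K,(1-\beta)^{-1}\}\lesssim n\Lambda .\qquad∎$$

## Appendix C. Proof of Lemma 4.3

The symbols $\mathsf P,\mathsf E,\pi,\tilde\psi,M$ and $h=h_\beta$ refer to the two-sided stationary chain with density $p_0$, whose kernel is $P_0$. Write $\theta_0=\theta^*(p_0)$ and put
$$\Delta(x,y)=h(y)-P_0h(x),\quad\Delta_t=\Delta(X_{t-1},X_t),\quad\Psi_t=\sum_{j=1}^J\beta^j\tilde\psi(X_{t-j}),\quad I=\mathsf E[\Psi_0^2\Delta_0^2].$$
The function $h=\tilde\psi+\beta P_0h$ is smooth. Step 4 shows that $I>0$. Set
$$u=\frac1{4\sqrt{nI}},\qquad\kappa=n^{-1/(2J)},\qquad T=\lceil\log^2n\rceil .$$
In Steps 1–3, constants may depend on $p_0$, $\ell$ and $J$.

**Step 1: construction.** Take a $\pm1$-valued step function on $[T^{-3},1-T^{-3}]$ that is orthogonal to all polynomials of degree at most $\deg p_0$. By Prouhet's identity, the Thue–Morse signs on $2^{\deg p_0+1}$ equal steps have this property. Mollify it at scale $T^{-3}/2$, which preserves the vanishing moments.

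Divide $[0,1]^\ell$ into cells of side $1/\lceil n^{3/\ell}\rceil$. In each cell, let $\chi$ be the rescaled $\ell$-fold tensor product of the mollified function. Then $\chi$ is smooth, vanishes near cell boundaries, and satisfies $|\chi|\le1$ and $|\nabla\chi|\lesssim n^{3/\ell}T^3$. Also $\chi^2=1$ outside a set of volume $O(T^{-3})$.

Put $\xi_0=\tilde\psi$. For $1\le j<J$, let $\xi_j=\pm\chi$, with a fair sign chosen independently for each $j$ and each cell. Define $p_g=p_0(1+g)$, where
$$g(x,y)=\kappa\sum_{j=1}^{J-1}\xi_{j-1}(x)\xi_j(y)+u\sum_{j=1}^J\beta^j\kappa^{1-j}\xi_{j-1}(x)\Delta(x,y).$$
Both $\xi_j$, for $j\ge1$, and $\Delta(x,\cdot)$ integrate to zero against $p_0(x,\cdot)$. Moreover $|g|\lesssim\kappa$. So $p_g$ is a transition density with values in $(\frac12,\frac32)$ for large $n$.

By interpolation, $\|g\|_{C^s}\lesssim\kappa(n^{3/\ell}T^3)^s$. When $J=1$, simply $\|g\|_{C^1}\lesssim u$. Let $\mathcal Q_n$ consist of $p_0$ and all the $p_g$. This proves (i).

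Let $\mathsf P_g$ be the law of the chain with density $p_g$ started from $\pi$. Doeblin's condition shows that the invariant law of $p_g$ is within $O(\kappa)$ of $\pi$. So $\mathsf P_g$ is within $O(\kappa)$ of the stationary law in total variation.

**Step 2: the mixture is close to $\mathsf P$.** Suppose that $X_0,\dots,X_t$ lie in distinct cells. Let $\mathcal L_t$ be the average over the signs of $\prod_{v=1}^t(1+g(X_{v-1},X_v))$.

When the product is expanded, a term survives only if every sign in it appears twice. The sign at $X_t$ cannot be matched. A factor $\xi_{j-1}(X_{t-1})\Delta_t$ in the last transition forces the preceding $j-1$ transitions to contribute $\kappa\xi_{j-2}\xi_{j-1},\dots,\kappa\xi_0\xi_1$. Thus $\mathcal L_0=1$ and
$$\mathcal L_t=\mathcal L_{t-1}+u\Delta_t\sum_{j=1}^{\min(J,t)}\beta^j\tilde\psi(X_{t-j})\Big(\prod_{0<i<j}\chi(X_{t-i})^2\Big)\mathcal L_{t-j}.$$

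Use this recursion to define $\mathcal L_t$ on all paths. By induction,
$$\mathcal L_t/\mathcal L_{t-1}=1+u\Delta_t\Psi_t',\tag{9}$$
where $\Psi'_t$ is a uniformly bounded function of $X_0,\dots,X_{t-1}$. For $t\ge J$ it satisfies $\mathsf E|\Psi_t'-\Psi_t|\lesssim u+T^{-3}$.

Since $\Delta_t$ is a martingale difference, $\mathcal L_n$ is a probability density with respect to $\mathsf P$. The inequality $-\log(1+x)\le-x+x^2$, valid for $|x|\le\frac12$, gives
$$-\mathsf E\log\mathcal L_n\le nu^2(I+o(1))=\tfrac1{16}+o(1).$$
Two of $X_0,\dots,X_n$ share a cell with $\mathsf P$-probability $O(n^2/n^3)$. By Pinsker's inequality, the total variation distance between $\mathsf P$ and the mixture of the $\mathsf P_g$, on paths of length $n$, is at most
$$\mathsf E(1-\mathcal L_n)_++O(1/n)\le32^{-1/2}+o(1)<\tfrac15 .\tag{10}$$

**Step 3: the parameter moves.** Let $V$ be a function of $X_T,\dots,X_{2T}$ with $|V|\lesssim T$. We claim that, in probability over the signs,
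$$\mathsf E_gV=\mathsf EV+u\sum_{t=1}^{2T}\mathsf E[V\Psi_t\Delta_t]+o_P(u).\tag{11}$$

For large $n$, the likelihood ratio of a path of length $2T$ is at most $2$. As functions of the signs, the ratios of two paths are independent unless the paths share a cell. For two independent paths this has probability $O(T^2/n^3)$. So $\mathsf E_gV$ has variance $O(T^4/n^3)$ over the signs. Its mean is $\mathsf E[V\mathcal L_{2T}]+O(T^3/n^3)$.

By (9), $\mathcal L_{2T}=1+u\sum_t\Delta_t\Psi'_t+O(u^2T^2)$. Replacing $\Psi'_t$ by $\Psi_t$ for $t\ge J$ changes $\mathsf E[V\mathcal L_{2T}]$ by $O(uT^2(u+T^{-3}))=o(u)$. For $t<J$, both $\mathsf E[V\Psi_t'\Delta_t]$ and $\mathsf E[V\Psi_t\Delta_t]$ are $O(T2^{-T})$ by mixing. This proves (11).

Apply (11) to
$$V=\tilde\psi(X_T),\qquad V=\tilde\psi(X_T)^2,\qquad V=\sum_{j=0}^T\beta^j\tilde\psi(X_T)\tilde\psi(X_{T+j}).$$
All the chains mix at rate $2^{-t}$, so the errors from the initial law and from truncating the sum are $O(T2^{-T})=o(u)$. The first choice of $V$ shows that the stationary mean of $\psi$ changes by $O_P(u)$. Recentering therefore costs only $O_P(Tu^2)$. The other two choices give the changes in $M$ and $b$.

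Split the sum in (11) into $t=T+i$ with $i\ge1$, and $t=T-i$ with $i\ge0$. The terms are $O(2^{-i})$ uniformly in $T$, so we may let $T\to\infty$. Using $\mathsf E[\Delta_0h(X_0)\mid X_{-1}]=\mathsf E[\Delta_0^2\mid X_{-1}]$, we obtain
$$\theta^*(p_g)-\theta_0=uS+o_P(u),\tag{12}$$
where, with $f_0=\tilde\psi h-\theta_0\tilde\psi^2$,
$$MS=\sum_{i\ge1}\beta^i\,\mathsf E[\tilde\psi(X_{-i})\Psi_0\Delta_0^2]+\sum_{i\ge0}\mathsf E[\Psi_0\Delta_0f_0(X_i)].\tag{13}$$

**Step 4: the size of the move.** Set $\delta_J=S/(12\sqrt I)$.

In case (a) the $X_t$ are i.i.d., $h=\psi$, $M=\theta_0=1$ and $f_0=0$. Thus $S=I=\sum_{j=1}^J\beta^{2j}$.

In case (b), constants below do not depend on $J$. Poisson's equation gives
$$\sigma^2:=\mathsf E\Delta_0^2=\sum_{t\in\mathbb Z}\mathsf E[\tilde\psi(X_0)\tilde\psi(X_t)].$$
This is positive, because $p_0\ge\frac12$ and $h$ is not constant. For $1\le i\le j$, the quantity $\mathsf E[\tilde\psi(X_{-i})\tilde\psi(X_{-j})(\Delta_0^2-\sigma^2)]$ is both $O(2^{-i})$ and $O(2^{-(j-i)})$. It is therefore $O(2^{-j/2})$, which is summable over all pairs. Consequently, both $I$ and the first sum in (13) equal $J\sigma^4+O(1)$.

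The second sum in (13) equals $\sum_{j=1}^J\mathsf E[\tilde\psi(X_{-j})\Delta_0\hat f(X_0)]$, where $\hat f=\sum_{i\ge0}(P_0^if_0-\pi(f_0))$ is bounded. Its terms are $O(2^{-j})$, so it is $O(1)$. Hence $\delta_J$ is of order $\sqrt J$, which proves (iii).

**Step 5: conclusion.** By (12), $\sqrt n(\theta^*(p_g)-\theta_0)\to3\delta_J$ in probability. Consider the event $\{\sqrt n|\hat\theta-\theta_0|<\delta_J\}$. On its complement, the scaled error under $p_0$ is at least $\delta_J$. On the event itself, the scaled error under $p_g$ is at least $\delta_J$, for all but a vanishing fraction of the signs.

By (10) and the end of Step 1, the error probability under $p_0$ and the average error probability under the $p_g$ add up to at least $\frac45-o(1)$. This proves (ii). ∎
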